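# A second universality class of isostatic jamming in two-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critical isostatic jamming in mean-field models is expected to belong to the class of hard spheres, where the gap and force exponents satisfy $\gamma=1/(2+\theta)$ with $\gamma\approx0.413$. We prove that wide two-layer networks contain a second class. For every nonlinear activation with an analytic kernel, the sign of one explicit number $A$ determines the nature of jamming. For $A<0$ it is hypostatic and not critical. For $A>0$ it is isostatic and obeys the hard-sphere relation. For $A=0$ it is isostatic and critical, but $\gamma=(1-\theta)/(3+\theta)$ and $1/5\le\gamma<1/3$, in the sense of upper and lower exponents. Every such network has a point with $A=0$ on its jamming line. For quadratic units this point is the ordinary storage problem at zero margin. The results concern the global minima of the random loss and assume no replica or scaling ansatz.

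---

A continuous constraint satisfaction problem jams when its last solution disappears. The jammed configuration is described by the number $z$ of contacts per degree of freedom, the density $h^{-\gamma}$ of small gaps and the density $s^{\theta}$ of weak forces. For hard spheres in infinite dimension, replica theory gives $z=1$, $\gamma=0.41269\ldots$ and $\theta=0.42311\ldots$ [2]. These values saturate Wyart's stability bound, $\gamma=1/(2+\theta)$ [3]. They reappear in the non-convex perceptron [4] and in its multibody versions [5]. Hypostatic systems, where $z<1$, behave differently [7,8].

Franz, Hwang and Urbani [1] asked how many universality classes are compatible with isostaticity and marginal stability. They looked for new ones among multilayer networks and argued that a dimensional reduction always leads back to hard spheres. The hard-sphere scaling was later found numerically in the replica equations of infinitely wide two-layer networks [6]. One observation of [1] was left unexplained: the gaps of the soft committee machine show a wide pre-asymptotic regime with an exponent close to $0.2$.

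Rigorous results are recent. Parisi and Zamponi derived Wyart's relation from the scaling equations [9]. A preprint by OpenAI proves the hard-sphere exponents for the perceptron at margin $-1$, with a computer-assisted step [10]. Both works concern the known class.

Here we classify the jamming points of wide two-layer networks and show that the known class is not the only one. The hard-sphere singularity has an amplitude, which we compute. This amplitude vanishes somewhere on every jamming line, and a different singularity then takes over.

***Definition.*** Consider $K$ hidden units with disjoint receptive fields and a common weight vector $w$ on the unit sphere of $\mathbb R^N$. Pattern $\mu$ consists of independent standard Gaussian vectors $\eta^\mu_1,\dots,\eta^\mu_K$ and a random sign $\tau_\mu$. Its signed output is
$$V_\mu(w)=\tau_\mu K^{-1/2}\sum_i\rho(w\cdot\eta_i^\mu),$$
where the activation $\rho$ has Gaussian mean $0$ and variance $1$.

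We let $K\to\infty$ first. The $V_\mu$ then become independent centered Gaussian fields with
$$\mathbb E V_\mu(w)V_\mu(w')=\xi(w\cdot w'),\qquad \xi(q)=\sum_{p\ge1}\rho_p^2q^p,\qquad \xi(1)=1,$$
where the $\rho_p$ are the Hermite coefficients of $\rho$. All our theorems concern this Gaussian model. The wide tree machine with independent weights has the same replica equations [6].

We assume that $\xi$ is not linear and that its series converges for some $q>1$. The soft committee machine, with $\rho\propto\mathrm{erf}$, has $\xi(q)=\arcsin(2q/3)/\arcsin(2/3)$. Quadratic units give $\xi(q)=q^2$, that is, $V_\mu(w)=w^{\mathsf T}J_\mu w$ with Gaussian matrices $J_\mu$.

For $M=\lfloor\alpha N\rfloor$ patterns and margin $\sigma$, the gaps and the loss are
$$\Delta_\mu=V_\mu(w)-\sigma,\qquad \mathcal L(w)=\tfrac12\sum_\mu(\Delta_\mu)_-^2,\qquad x_-=\max(-x,0).\tag{1}$$
At a global minimum of $\mathcal L$ we measure:

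- the number $z$ of negative gaps, divided by $N$;
- the fraction $G(h)$ of constraints with $0<\Delta_\mu\le h$;
- the fraction $F(s)$ with $0<-\Delta_\mu/p\le s$, where $p=M^{-1}\sum_\mu(\Delta_\mu)_-$ is the pressure.

As in [1], a jamming point $(\sigma,\alpha_J(\sigma))$ is reached by decompression. We fix $\alpha=\alpha_J(\sigma)$ and a margin $\sigma'>\sigma$, let $N\to\infty$, and then let $\sigma'\downarrow\sigma$.

We write $\gamma_+,\gamma_-$ for the upper and lower limits of $1-\log G(h)/\log h$ as $h\to0$. We write $\theta_+,\theta_-$ for those of $\log F(s)/\log s-1$ as $s\to0$.

***Results.***

**Theorem 1.** *With $\alpha_J(\sigma)$ given by (3) below, $N^{-1}\min\mathcal L$ converges in probability to zero if $\alpha\le\alpha_J(\sigma)$ and to a positive constant otherwise. At every jamming point the limit $z$ and the weak limits $G$ and $F$ exist.*

**Theorem 2.** *Let $A=A(\sigma)$ be given by (4) below.*

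*(i) If $A<0$, then $z<1$, $G(h)\asymp h$ and $F(s)\asymp s$ for small $h$ and $s$.*

*(ii) If $A>0$, then $z=1$ and*
$$\gamma_\pm=\frac1{2+\theta_\mp},\qquad \frac13\le\gamma_-\le\gamma_+\le\frac12 .$$

*(iii) If $A=0$, then $z=1$ and*
$$\gamma_\pm=\frac{1-\theta_\mp}{3+\theta_\mp},\qquad \frac15\le\gamma_-\le\gamma_+<\frac13,\qquad 0<\theta_-\le\theta_+\le\frac13 .$$
*In this case $F\big(h/\sqrt{G(h)}\big)=G(h)\,|\log h|^{O(1)}$ for all small $h$.*

**Theorem 3.** *For every $\xi$, the function $A(\sigma)$ is continuous, positive for very negative $\sigma$ and negative for large $\sigma$. Hence all three cases occur. If $\xi(q)=q^p$ with $p\ge2$, then $A=-\alpha_J\sigma$.*

In particular, the random quadratic inequalities $w^{\mathsf T}J_\mu w\ge0$ jam isostatically, with singular gap and force distributions. Neither exponent is that of hard spheres.

***Analytical approach.*** Let $\mathcal K$ be the set of continuous, concave, nonincreasing functions $\lambda\ge0$ on $[0,1]$ with $\int dq/\lambda<\infty$. The slope $y=-\lambda'$ is the rescaled Parisi function. Put
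$$t=1-\xi(q),\qquad \Lambda(t)=\xi'(q)\lambda(q)+\int_q^1\xi''\lambda,$$
so that $d\Lambda/dt=y$. Let $f=f_\Lambda(t,x)$ solve the flow equation
$$\partial_tf=\tfrac12\big(f_{xx}+yf_x^2\big),\qquad f(0,x)=-\frac{x_-^2}{2\Lambda(0)} .\tag{2}$$
When $\Lambda(0)=0$ the initial condition is a hard wall, defined precisely in Lemma 1. The capacity is
$$\alpha_J(\sigma)=\min_{\lambda\in\mathcal K}\frac{\int_0^1dq/\lambda}{-2f_\Lambda(1,-\sigma)} .\tag{3}$$
The minimizer is unique up to a factor, which we fix by $f_x(1,-\sigma)=1$. With $I(q)=\int_0^q\lambda^{-2}$, define
$$A=-\alpha_J\sigma-\int_0^1\Big(\frac{\xi\xi''}{\xi'^2}\Big)'\lambda I\,dq .\tag{4}$$

The central step is a sum rule. When $A\ge0$, the levels of replica symmetry breaking accumulate at $t=0$. At these levels, the correlation $W(t)$ between the conditional mean gap and the conditional mean force satisfies
$$W(t)=At+(D+o(1))\int_0^t\Lambda,\qquad D>0 .\tag{5}$$
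The second term comes from the curvature of the constraints and is absent in the perceptron. A term of this kind was noticed in [5] and found to be subleading. At $A=0$ it is the leading one. We deduce that $G(\sqrt t)\asymp\Lambda$ for $A>0$ and $G(\sqrt t)\asymp\Lambda^2$ for $A=0$. The matching force scale is $\sqrt t/\Lambda$ in both cases, up to logarithms.

There is a heuristic mechanical reading in the spirit of [3], which the proofs do not use. Opening the weakest fraction $\ell=F(s)=G(h)$ of the contacts by $h$ costs $\ell sh$. It gains $h^2$ times the most unstable curvature among the modes that are released. If the prestress matrix has a negative mean eigenvalue, this curvature is of order one, and marginality gives $s\sim h/\ell$. If the mean vanishes, only a random-matrix fluctuation of order $\sqrt\ell$ remains, and $s\sim h/\sqrt\ell$.

***Conclusions.*** Isostaticity and infinitely many levels of replica symmetry breaking do not determine the universality class, even within one network. The gap distribution depends continuously on $\sigma$. For small $A>0$ the new behavior is therefore visible over a wide range of gaps before the asymptotic one sets in. This suggests an origin for the exponent near $0.2$ seen in [1], although those simulations have finite $K$.

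We have not proved that $\gamma_+=\gamma_-$, and we have not determined the exponents exactly. Under the scaling ansatz $\Lambda\sim t^c$ of [1], one has $G(\sqrt t)\sim t^{\mu(c)}$, where $\mu(c)$ is an eigenvalue that does not depend on $\xi$. Hard spheres solve $\mu(c)=c$, and the new class solves $\mu(c)=2c$. The approximation $\theta\approx\gamma$ is exact at $c=0$ and accurate to about $0.01$ for hard spheres. It suggests $\gamma\approx\theta\approx\sqrt5-2\approx0.24$ for the new class. This value is only an estimate.

---

# Supplementary Material

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $\varphi_t$ is the centered Gaussian density of variance $t$, and $\zeta=x/\sqrt t$. Constants in $\lesssim$ and $\asymp$ may depend on $\xi$, $\sigma$ and $\alpha$.

Several tools have counterparts in earlier work. The reaction–diffusion equation for $H$ and the use of $H(1-H)$ appear in [9]. The barriers (S2), the convex martingale problem, the comparison of small masses with a susceptibility, and the identification of the gap law by perturbing the loss are used for the perceptron in [10]. Optimality conditions over concave profiles go back to [16].

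## 1. Basic formalism

Call $\Lambda:(0,1]\to(0,\infty)$ *admissible* if it is concave and nondecreasing and $\int_0^1dt/\Lambda<\infty$. Then $t/\Lambda(t)\to0$ as $t\to0$, and $c:=ty/\Lambda\in[0,1]$. Each $\lambda\in\mathcal K$ gives an admissible $\Lambda$. Define
$$m=f_x,\qquad u=\Lambda m,\qquad g=x+u,\qquad H=-u_x,\qquad T(t)=\int_0^t\Lambda^{-2}.$$

The diffusion $X$ starts at $X_1=-\sigma$ and runs toward $t=0$ according to $dX=ym\,|dt|+dB$. We write $m_t=m(t,X_t)$, and similarly $g_t$, $u_t$ and $H_t$. Itô's formula gives
$$\begin{gathered}dg=(1-H)\,dB,\qquad \Lambda\,dm=-H\,dB,\\ d\frac H\Lambda=\frac{yH^2}{\Lambda^2}|dt|+\text{martingale},\qquad d\frac X\Lambda=\frac{yg}{\Lambda^2}|dt|+\frac{dB}\Lambda .\end{gathered}\tag{S1}$$
The limits $g_0$ and $m_0$ of the two martingales will be the gap and the force of a constraint.

**Lemma 1.** *For admissible $\Lambda$, the differential equation in (2) has exactly one solution on $t>0$ with $f(t,+\infty)=0$ and*
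$$\int(x+x')_-\varphi_t(x')\,dx'\le u\le\bar u:=\sqrt t\,\varphi(\zeta)/\Phi(\zeta).\tag{S2}$$
*This solution and its $x$-derivatives are continuous under pointwise convergence of admissible $\Lambda$, locally uniformly in $t>0$. Moreover,*
$$0\le H\le1,\qquad H_x\le0,\qquad gu\le tH,\qquad -\tfrac12\int_0^t\Lambda^{-1}\le f+\tfrac12\Lambda m^2\le0 .\tag{S3}$$

*Proof.* First let $\Lambda$ be piecewise affine with $\Lambda(0)>0$, so that the Cole–Hopf transformation solves (2). We have
$$\partial_tu=\tfrac12u_{xx}+\frac ct\,u(1+u_x),\qquad \partial_tH=\tfrac12H_{xx}+ymH_x+\frac ct\,H(1-H).$$
The maximum principle gives $0\le H\le1$. Applied to the linear equation for $H_x$, it gives $H_x\le0$. The two sides of (S2) are the solutions for $c\equiv0$ and $c\equiv1$, so (S2) follows by comparison.

Along $X$, the function $f+\frac12\Lambda m^2$ has drift $H^2/2\Lambda$, and $tH/\Lambda-gm$ has drift $-(1-c)H^2/\Lambda$. Both vanish at $t=0$. This proves (S3).

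Approximate a general $\Lambda$ from above by such profiles. Interior parabolic estimates give a limiting solution that satisfies (S2) and (S3).

For uniqueness, note that (S2) implies
$$(t/\Lambda)\log\Phi(\zeta)\le f\le-x_-^2/2\Lambda,$$
and that $\log\Phi(\zeta)\ge-\frac12(\zeta-1)_-^2-C$. Any two solutions therefore satisfy $\hat f(s,x)\ge f(s,x-\sqrt s)-Cs/\Lambda(s)$. Comparison propagates this inequality to all $t>s$, and we let $s\to0$. Compactness and uniqueness give continuity. ∎

In particular, $g$ and $m$ are positive and $H_t$ is a supermartingale. Since $\mathbb E(g_0-g_t)^2\le t$, the variable $g_0$ depends continuously on $\Lambda$ in $L^2$. The same holds for $m_0$ among profiles $\Lambda\ge1$.

For a square-integrable Brownian functional $\hat m$ with martingale $\hat m_t$, define
$$Q(\hat m)=\Lambda(1)(\mathbb E\hat m)^2+\int\Lambda\,|d\,\mathbb E\hat m_t^2| .$$
If $\Lambda$ comes from $\lambda$, Fubini's theorem gives
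$$Q(\hat m)=\int_{[0,1]}\lambda\;d\big(\xi'(q)\,\mathbb E\hat m_t^2\big),\tag{S4}$$
where the value at $q=0$ counts as an atom.

**Lemma 2.** *Let $B$ denote the total Brownian increment. Then*
$$f_\Lambda(1,-\sigma)=-\tfrac12Q(m)=\inf_{\hat m\ge0}\Big\{\mathbb E[\hat m(B-\sigma)]+\tfrac12Q(\hat m)\Big\}.$$
*The infimum is approached by $\hat m=m_t$ as $t\to0$.*

*Proof.* The first equality follows from the drift of $f+\frac12\Lambda m^2$ and from (S3). Since $dg=dB+\Lambda\,dm$, the expression in braces equals
$$\mathbb E[\hat mg_0]+\tfrac12Q(\hat m-m)-\tfrac12Q(m).$$
The first two terms are nonnegative. For $\hat m=m_t$ they are at most $t/\Lambda$ and $\int_0^t\Lambda^{-1}$. ∎

Thus $f_\Lambda$ increases with $\Lambda$, and $f_{a\Lambda}=f_\Lambda/a$.

Let $P(t,\cdot)$ be the density of $X_t$, and put $\Theta=e^{yf}$. By (S2), $\Phi(\zeta)\le\Theta\le e^{-yx_-^2/2\Lambda}$.

**Lemma 3.**

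*(a) Given $X_t=x$, the law of $g_0$ on $(0,\infty)$ has density $\varphi_t(\cdot-x)$ times a nonincreasing function.*

*(b) For $x\le0$, $\;t(1-H)\le g\,[(1-c)u+2\sqrt t\,]$.*

*(c) $P(t,x)=\Theta(t,x)\,\varphi_{1-t}(x+\sigma)\,\Gamma(t,x)$, where $\Gamma\ge1$ is nonincreasing in $x$.*

*Proof.* Apply Girsanov's theorem, and Itô's formula to $yf$. The transition density from $(t,x)$ to $(s,x')$ is
$$\frac{\Theta(s,x')}{\Theta(t,x)}\,\varphi_{t-s}(x'-x)\;\mathbb E_{\rm bridge}\exp\int_{(s,t)}|f|\,|dy|,$$
where $f$ is evaluated along a Brownian bridge from $x$ to $x'$. Since $|f|$ decreases in space, the last factor is nonincreasing in both $x$ and $x'$. This proves (c).

For piecewise affine $\Lambda$ with $\Lambda(0)>0$, take $s=0$. On $x'>0$ we have $\Theta=1$ and $g_0=x'$, which proves (a).

Now multiply by $x'$, integrate over $x'>0$ and differentiate in $x$. This gives $t\,\partial_x\log(g\Theta)\le\langle x'\rangle-x$, where the average uses the integrand as its weight. For $x\le0$ this weight is $x'\varphi_t(x')$ times a nonincreasing function, so $\langle x'\rangle\le\sqrt{\pi t/2}$. The left side equals $t(1-H)/g+cu$, and $-x\le u$. This proves (b).

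Both (a) and (b) pass to the limit in $\Lambda$. ∎

We also use the Feynman–Kac formula for $P$. For $s<\frac12$, let $dY=-ym(t,Y)\,dt+dB$ run toward increasing $t$ from $Y_s=x$. Then
$$P(s,x)=\mathbb E\Big[P(\tfrac12,Y_{1/2})\exp\int_s^{1/2}H(t,Y_t)\,d\log\Lambda\Big].\tag{S5}$$
The density $P(\frac12,\cdot)$ is bounded, because the drift of $X$ is Lipschitz for $t\ge\frac12$. Hence $P(s,\cdot)\lesssim1/\Lambda(s)$.

**Lemma 4.** *If $T=\infty$, then $H_t\to0$ almost surely. If $T<\infty$, then almost surely exactly one of $g_0,m_0$ is positive, and $H_t\to\mathbf 1\{m_0>0\}$. In that case $\Pi(t,x):=\Pr(m_0>0\mid X_t=x)$ satisfies*
$$\Pi\le H,\qquad 1-\Pi\le e^{-m^2/2T}.\tag{S6}$$

*Proof.* Since $g_tm_t\le t/\Lambda$, we have $g_0m_0=0$.

If $X_t\ge0$, then $g_t^2\ge t/2\pi$. The second-moment bound gives $\Pr(g_0>0\mid X_t)\ge g_t^2/(g_t^2+t)\ge\frac18$. In general $X_t/\Lambda\ge-m_t$, and by (S1) the process $X/\Lambda$ dominates a Brownian motion run for time $T(t)$. Hence
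$$\Pr(g_0>0\mid X_t)\ge\tfrac18\Phi\big(-m_t/\sqrt T\big).$$
If $T=\infty$, Lévy's zero–one law gives $g_0>0$ almost surely.

If $T<\infty$, the remaining quadratic variation of $m$ is at most $T$, so $\Pr(m_0=0\mid X_t)\le e^{-m_t^2/2T}$. On $\{m_0=0\}$ this forces $m_t/\sqrt T\to0$. The zero–one law again gives $g_0>0$ on that event.

On $\{g_0>0\}$ we have $X_t/\sqrt t\to+\infty$. On $\{m_0>0\}$ we have $X_t/\sqrt t\to-\infty$, because $t/\Lambda^2\le T\to0$. Convexity of $u$ and $g$ gives
$$H(t,x)\le\bar u(t,x-\sqrt t)/\sqrt t,\qquad 1-H(t,x)\le g(t,0)/|x|\quad(x<0).$$
These bounds identify the limit of $H_t$. Finally, $\Pi\le H$ because $H_t$ is a supermartingale. ∎

## 2. Phase diagram

Put $\mathcal P(\lambda)=\frac12\int dq/\lambda+\alpha f_\Lambda(1,-\sigma)$. In Sections 2–4 we take $\alpha=\alpha_J(\sigma)$, so that $\mathcal P\ge0$, and we set
$$z=\alpha\Pr(m_0>0),\qquad G(h)=\Pr(0<g_0\le h),\qquad F(s)=\Pr(0<m_0\le s).$$
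Section 5 shows that these are the limits defined in the main text.

### The minimizer

Normalize a minimizing sequence in (3) by $\lambda(0)=1$. Concavity gives a subsequence that converges on $[0,1)$. By Fatou's lemma and Lemma 1, the limit is a minimizer.

Suppose that $\lambda$ and $\tilde\lambda$ are minimizers, with martingales $m$ and $\tilde m$. The function $(1/\lambda+1/\tilde\lambda)^{-1}$ belongs to $\mathcal K$. Test it in Lemma 2 with $m+\tilde m$, using (S4) and the identity
$$\frac{(a+\tilde a)^2}{1/\lambda+1/\tilde\lambda}=\lambda a^2+\tilde\lambda\tilde a^2-\frac{(\lambda a-\tilde\lambda\tilde a)^2}{\lambda+\tilde\lambda}.$$
Applying this identity to the martingales and to their integrands gives
$$0\le-\int\xi''\,\frac{\mathbb E(\lambda m_t-\tilde\lambda\tilde m_t)^2}{\lambda+\tilde\lambda}\,dq .$$
Thus $\lambda m_t=\tilde\lambda\tilde m_t$. Taking expectations shows that $\lambda$ and $\tilde\lambda$ are proportional. From now on $m_1=1$.

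### Marginality conditions

Define
$$r=\alpha\mathbb Em_t^2,\qquad \chi=\alpha\mathbb EH_t/\Lambda,\qquad W=\alpha\mathbb E[g_tm_t].$$
Dots denote derivatives in $t$, and primes derivatives in $q$. By (S1),
$$\dot r=-\alpha\mathbb EH_t^2/\Lambda^2,\qquad \dot\chi=y\dot r,\qquad \dot W=\chi+\Lambda\dot r=\alpha\mathbb E[H_t(1-H_t)]/\Lambda .\tag{S7}$$

Add to $\lambda$ a small multiple of a nonnegative, concave, nonincreasing function $\hat\lambda$, and use $m$ as the test martingale. This gives $\int\hat\lambda\,d(\xi'r-I)\ge0$. Equality holds for $\hat\lambda=\lambda$, because $\mathcal P(\lambda)=0$ and $f=-\frac12Q(m)$.

The choice $\hat\lambda=1-\max(q,s)$ gives
$$\Xi(s):=\int_s^1(\xi'r-I)\,dq\ge0 .$$
Since $\lambda(q)=\lambda(1)+\int(1-\max(q,s))\,dy(s)$, the function $\Xi$ vanishes on the support of $dy$. If $\lambda(1)>0$, the choice $\hat\lambda=1$ also gives $\Xi'(1)=0$.

Let $\mathcal S$ be the set of $t\in(0,1)$ that correspond to this support. Put $b=1/\xi'$ and $r_*=bI$. The conditions $\Xi'=0$ and $\Xi''\ge0$ at a minimum of $\Xi$ read
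$$r=r_*,\qquad\dot r\ge\dot r_*\qquad\text{on }\mathcal S,\text{ and also at }t=0\text{ if }\lambda(1)>0 .\tag{S8}$$

### The sum rule

Since $(r-r_*)\,dy=0$, the function $\chi_*:=\chi-y(r-r_*)$ satisfies $d\chi_*=y\,dr_*$. This equation can be integrated explicitly:
$$\chi_*=\tilde A+\frac b\lambda-b'\lambda I-\int_q^1b''\lambda I,\tag{S9}$$
where $\tilde A$ is a constant. Indeed, the derivative of the right side is $y(b/\lambda^2+b'I)=yr_*'$.

Note that $\lambda I\le\int dq/\lambda$. If $\lambda(1)=0$, dominated convergence gives $\lambda I\to0$ as $q\to1$. Then $\Lambda r\to0$ as well, because $r\lesssim1+I$.

To find $\tilde A$, observe that $W-\Lambda r$ has $t$-derivative $\chi_*-yr_*$. It equals $-\alpha\sigma$ at $t=1$ and tends to $-(\lambda I)(1)$ at $t=0$. Since $\int yI\,dq=\int dq/\lambda-(\lambda I)(1)$, integration gives
$$-\alpha\sigma=\tilde A-\int_0^1(\xi b')'\lambda I\,dq .$$
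Because $\xi b'=-\xi\xi''/\xi'^2$, this says that $\tilde A=A$.

Put $W_*=W-\Lambda(r-r_*)$, so that $\dot W_*=\chi_*+\Lambda\dot r_*$. Let $\omega=b\Lambda/\lambda=1+O(t)$ and $\kappa=\xi''(1)/\xi'(1)^2>0$. Then (S9) yields
$$\begin{aligned}\dot W_*&=A+(1-\omega)\frac b\lambda-(1+\omega)b'\lambda I-\int_q^1b''\lambda I=A+2\kappa\lambda I+O(t/\lambda),\\ \Lambda\chi_*&=1+A\Lambda+O(\Lambda^2I+t).\end{aligned}\tag{S10}$$
On $\mathcal S$ we have $\chi=\chi_*$, $W=W_*$ and $\dot W\ge\dot W_*$.

**Proposition 5.** *If $\lambda(1)>0$, then $A<0$ and the conclusions of Theorem 2(i) hold. If $\lambda(1)=0$, then $A\ge0$, $T<\infty$, $z=1$, and $\mathcal S$ accumulates at $0$. In that case, as $t\to0$ in $\mathcal S$, equation (5) holds, together with*
$$t\dot W\ge(1-o(1))W,\qquad \alpha\mathbb EH_t=1+A\Lambda+O(\Lambda^2).\tag{S11}$$

*Proof.* Let $\lambda(1)>0$. Lemma 4 and (S7) give $\dot W(0)=0$ and $z=-\Lambda^2\dot r$ at $t=0$. By (S8),
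$$A+2\kappa\lambda(1)I(1)\le0,\qquad z\le-\Lambda^2\dot r_*=1-\kappa\xi'(1)\lambda(1)^2I(1)<1 .$$
Here $\log\Lambda$ has finite variation. By (S5), $X_0=g_0-\Lambda(0)m_0$ has a density that is bounded above and locally bounded below. This proves (i).

Now let $\lambda(1)=0$. Since $1/\lambda$ is integrable, $\lambda$ is not affine near $1$, so $\mathcal S$ accumulates at $0$. We have $W_*(0)=0$, and (S10) gives $W_*(t)/t\to A$. As $W\ge0$, it follows that $A\ge0$.

Along $\mathcal S$ we also have $\alpha\mathbb EH_t=\Lambda\chi_*\to1$. Lemma 4 then forces $T<\infty$ and $z=1$. Consequently $I(1)<\infty$ and $t=o(\Lambda^2)$. Equation (S10) becomes $\dot W_*=A+(D+o(1))\Lambda$, with $D=2\kappa I(1)/\xi'(1)$. The remaining claims follow by integration, using that $\Lambda$ is nondecreasing. ∎

### Proof of Theorem 3

If $\xi=q^p$, then $\xi\xi''/\xi'^2$ is constant, and (4) gives $A=-\alpha_J\sigma$.

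In general $\xi\xi''/\xi'^2$ is analytic on $[0,1]$. Compactness and uniqueness show that $\alpha_J$ and $\lambda$ depend continuously on $\sigma$. By dominated convergence, so does $A$.

For large $\sigma$, the trial function $\lambda\equiv1$ gives $\alpha_J\le\xi'(1)/\mathbb E(B-\sigma)_-^2<1$. Hence $z<1$, and Proposition 5 gives $A<0$.

For $x>0$, (S3) gives $-m_x/m=H/u\ge x$ at $t=1$. Therefore $|f(1,x)|\le m(1,x)/x$. For $\sigma<0$ we obtain
$$\int\lambda I\,dq\le\int dq/\lambda=2\alpha|f(1,-\sigma)|\le2\alpha/|\sigma| .$$
Thus $A\ge\alpha(|\sigma|-C/|\sigma|)$, with $C$ depending only on $\xi$. This is positive when $\sigma$ is very negative. ∎

## 3. The scaling regime near the SAT/UNSAT transition

Assume $A\ge0$. Set $n=1$ if $A>0$ and $n=2$ if $A=0$. All statements below concern small $t$, and $L=\log(1/t)$. Define
$$\ell=\mathbb E[g_tu_t]/t,\qquad \ell_-=\mathbb E[g_tu_t;X_t\le0]/t .$$
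On $[-\sqrt t,0]$ we have $gu\gtrsim t$. Lemma 3(c) and the Gaussian decay of $\bar u$ therefore give
$$P(t,x)\lesssim\ell_-/\sqrt t\quad(x\ge0),\qquad \ell\asymp\ell_- .\tag{S12}$$
By concavity, $\int_0^t\Lambda\asymp t\Lambda$. Since $\alpha\ell=\Lambda W/t$, the sum rule (5) gives
$$\ell\asymp\Lambda^n\quad\text{on }\mathcal S.\tag{S13}$$

We do not assume that $\mathcal S$ contains an interval. The next lemma controls its holes.

**Lemma 6.** *If $t_1<t_2$ are consecutive points of $\mathcal S$, then $\Lambda(t_2)\lesssim\Lambda(t_1)$.*

*Proof.* Suppose that $\Lambda(t_1)/\Lambda(t_2)\to0$ along a sequence of holes. Then $t_2\to0$ and $t_1/t_2\to0$. The constant slope $y$ in the hole satisfies $c=yt_2/\Lambda(t_2)\to1$ and $yt_2/\Lambda(t_1)\to\infty$.

In the hole, $\Theta$ solves the heat equation. By the bounds on $\Theta$, the function $\Theta(t_1,\sqrt{t_2}\,\zeta)$ tends to $\mathbf 1\{\zeta>0\}$. Hence $\Theta(t_2,\sqrt{t_2}\,\zeta)\to\Phi(\zeta)$, locally uniformly and with all derivatives. At $t=t_2$, both $H$ and $gu/t$ therefore tend to
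$$\bar H=(\zeta+\varphi/\Phi)\,\varphi/\Phi .$$
This function is at least $2/\pi>\frac12$ for $\zeta\le0$.

It follows that eventually $H(1-H)\le gu/2t$ for $-8\le\zeta\le0$. For $\zeta\le-8$, the same inequality follows from Lemma 3(b).

For $\zeta>0$, the positive part of $H(1-H)-gu/t$ tends to zero. It is dominated by the Gaussian bound on $H$ from the proof of Lemma 4. By (S12), its expectation is $o(\ell)$. Altogether,
$$\mathbb E[H_t(1-H_t)]\le\ell-\tfrac12\ell_-+o(\ell).$$
By (S7) and (S11), the left side is at least $(1-o(1))\ell$. This contradicts (S12). ∎

**Proposition 7.** *For all small $t$,*
$$G(\sqrt t)\asymp\Lambda(t)^n,\qquad \Lambda(s)/\Lambda(t)\gtrsim(s/t)^{1/(2n)}\quad(s\le t).\tag{S14}$$
*For $t\in\mathcal S$,*
$$\Pr(g_0>0,\,X_t\le0)\asymp\Lambda^n,\qquad \Pr(g_0\le\sqrt t,\,X_t>0)\lesssim\Lambda^n .\tag{S15}$$

*Proof.* Let $t\in\mathcal S$ and $x\le0$. Condition on $X_t=x$ and $g_0>0$. By Lemma 3(a), $g_0$ is stochastically smaller than a Gaussian $\mathcal N(x,t)$ conditioned to be positive. That variable has mean $x+\bar u\le t/\bar u\le t/u$, and it is below $\sqrt t$ with probability at least $\frac12$. Hence $gu/t\le1-\Pi$, and
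$$\ell_-\le\Pr(g_0>0,\,X_t\le0)\le2G(\sqrt t).$$

Conversely, $\Pi\le H$ and $\alpha\mathbb E\Pi=1$, so
$$\Pr(g_0>0,\,X_t\le0)\le\mathbb E[1-H_t;X_t\le0]+\mathbb EH_t-1/\alpha\lesssim\Lambda^n .$$
The last step uses (S11), and Lemma 3(b) in the form $1-H\lesssim gu/t$.

Since $X$ has nonnegative drift, $\Pr(g_0\le\sqrt t\mid X_t=x)\le\Phi(1-\zeta)$. Together with (S12) and (S13), this completes the proof of (S15). It also gives $G(\sqrt t)\asymp\Lambda^n$ on $\mathcal S$. Monotonicity and Lemma 6 extend this to all $t$.

Finally, Lemma 3(a) at $t=1$ gives $G(\sqrt s)/\sqrt s\gtrsim G(\sqrt t)/\sqrt t$. This is the second part of (S14). ∎

We twice use the following consequence of the Cameron–Martin formula and the Neyman–Pearson lemma:

(CM) A shift of Brownian motion with Cameron–Martin norm $\varepsilon$ changes $\Phi^{-1}$ of any probability by at most $\varepsilon$.

**Proposition 8.** *We have*
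$$(t/L)^{1/(2n+1)}\lesssim\Lambda(t)\lesssim(tL)^{1/(2n+2)},\qquad t/\Lambda^2\le T\lesssim Lt/\Lambda^2 .\tag{S16}$$
*If $n=2$, then $T\asymp t/\Lambda^2$, and $\Lambda(t)\lesssim t^{1/6+\delta}$ for some $\delta>0$.*

*Proof. Lower bound.* The function $\Pi(t,\cdot)$ decreases from $1$ to $0$ and solves the backward equation of $X$. Thus $\pi=-\Pi_x$ is a probability density that solves the forward equation of the process $Y$ in (S5).

Start $Y_s$ with density $\pi(s,\cdot)$. Then $\Pi(t,Y_t)$ is uniform for every $t\ge s$, and (S6) gives $\mathbb EH(t,Y_t)\ge\frac12$. The law of $Y_{1/2}$ does not depend on $s$ and has Gaussian tails. Lemma 3(c) gives $\log P(\frac12,x)\ge-C(1+x^2)$. Jensen's inequality in (S5) now yields
$$\mathbb E\,\pi(s,X_s)=\int P(s,x)\pi(s,x)\,dx\gtrsim\Lambda(s)^{-1/2}.\tag{S17}$$

The drift of $X$ is nonincreasing in $x$. A positive displacement $d$ of $X_s$ is therefore undone by an additional drift $-d/s$. By (CM), $\pi\le s^{-1/2}\varphi(\Phi^{-1}(\Pi))$, an inequality of Bakry–Ledoux type [15].

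The function $\varphi\circ\Phi^{-1}$ is concave and symmetric about $\frac12$, and it is $O(a\sqrt{\log(1/a)})$ at small $a$. For $s\in\mathcal S$, (S15) gives $\mathbb E\min(\Pi,1-\Pi)\lesssim\Lambda^n$. Hence (S17) implies
$$\Lambda(s)^{-1/2}\lesssim s^{-1/2}\Lambda(s)^n\sqrt{\log(1/s)} .$$
This is the lower bound on $\mathcal S$, and Lemma 6 extends it to all $s$.

*Bounds on $T$.* Monotonicity gives $T\ge t/\Lambda^2$. For $n=2$, integrating (S14) gives $T\lesssim t/\Lambda^2$. For $n=1$, use (S14) on $[t^4,t]$ and the bound $\Lambda(s)\gtrsim s^{3/8}$ on $[0,t^4]$.

*Upper bound.* For $t\in\mathcal S$, (S15), (S6) and $P\lesssim1/\Lambda$ give
$$\Lambda^n\lesssim\int_{-\infty}^0P(t,x)\,e^{-x^2/2\Lambda^2T}dx\lesssim\sqrt T .\tag{S18}$$
With the bound on $T$ and Lemma 6, this completes (S16).

*Strict improvement for $n=2$.* By (S2) and convexity of $g$, there is a positive, bounded, nondecreasing Lipschitz function $\psi$ such that $1-H\ge\psi(\zeta)$. By (S5),
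$$\Lambda(s)P(s,x)\lesssim\mathbb Ee^{-J},\qquad J=\int_{\sqrt s}^{1/2}\psi(Y_t/\sqrt t)\,d\log\Lambda .$$

Let $x\ge-\sqrt s\log(1/s)$. Since $x_-g\le t$, the drift of $(Y/\Lambda)_-^2$ is at most $3/\Lambda^2$. Together with (S14) and $T\lesssim t/\Lambda^2$, this gives $\mathbb E(Y_t)_-^2\lesssim t$ for $t\ge\sqrt s$. By the upper bound in (S16), it follows that $\mathbb EJ\gtrsim\log(1/s)$.

The Malliavin derivative of $Y_t$ at a time $t'\in[s,t]$ is at most $\Lambda(t)/\Lambda(t')\lesssim(t/t')^{1/4}$. That of $J$ is therefore at most
$$C\int_{t'}^{1/2}t^{-3/2}(t/t')^{1/4}dt\lesssim t'^{-1/2}.$$
Its squared norm is $O(\log(1/s))$. For small fixed $\varepsilon$, Gaussian concentration gives
$$\mathbb Ee^{-J}\le\mathbb Ee^{-\varepsilon J}\le\exp\big(-\varepsilon\mathbb EJ+C\varepsilon^2\log(1/s)\big)\le s^{3\delta}$$
for some $\delta>0$.

Insert this bound in (S18), where the region $x<-\sqrt s\log(1/s)$ is negligible. We get $\Lambda^3\lesssim s^{1/2+3\delta}$ on $\mathcal S$, and Lemma 6 extends this to all $s$. ∎

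## 4. Forces and gaps at jamming

**Proposition 9.** *For $A\ge0$ and all small $t$,*
$$F(\sqrt T/L)\lesssim\Lambda^n\lesssim L\,F(CL\sqrt T).$$

*Proof.* By Lemma 6 and (S16), the values of $\Lambda$ and of $L$ at the two ends of a hole are comparable. It is therefore enough to take $t\in\mathcal S$.

Starting from $(t,x)$, add the drift $\varepsilon/(\Lambda\sqrt{T(t)})$ to the Brownian motion, with $\varepsilon=2/L$. This shift has norm $\varepsilon$. By (S1), the drift of $X/\Lambda$ is nondecreasing in space. The shift thus raises the final value of $X/\Lambda$ by at least $\varepsilon\sqrt T$, and it turns every path with $m_0<\varepsilon\sqrt T$ into one with $m_0=0$. By (CM),
$$\Pr(m_0<\varepsilon\sqrt T\mid X_t=x)\le\Phi\big(\Phi^{-1}(1-\Pi)+\varepsilon\big)\le C(1-\Pi)+t^2 .$$
Average this over $x\le0$ and use both parts of (S15). This gives the first inequality.

For the second, (S6) and (S15) give
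$$\Pr\big(X_t\le0,\ m_t\le\tfrac12L\sqrt T\big)\gtrsim\Lambda^n .$$
On this event $m_t^2\gtrsim t/\Lambda^2\gtrsim T/L$. Conditionally on $X_t$, the event $m_0>0$ therefore has probability at least $m_t^2/(m_t^2+T)\gtrsim1/L$. The event $m_0>L\sqrt T$ has conditional probability at most $e^{-L^2/8}$, which is negligible. ∎

### Proof of Theorem 2

Part (i) and the values of $z$ are in Proposition 5. For $A\ge0$, put $e(t)=\log\Lambda(t)/\log t$. By Proposition 8, its limit points lie in $[\frac14,\frac13]$ if $n=1$, and in $[\frac16+\delta,\frac15]$ if $n=2$.

By (S14), the upper and lower limits of $\log G(h)/\log h$ are those of $2ne(t)$.

Both arguments of $F$ in Proposition 9 are continuous in $t$ and equal $t^{1/2-e(t)+o(1)}$. The upper and lower limits of $\log F(s)/\log s$ are therefore those of $ne(t)/(\frac12-e(t))$.

Eliminating $e$ from $1-\gamma=2ne$ and $1+\theta=ne/(\frac12-e)$ gives
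$$\gamma_\pm=\frac{1-(n-1)\theta_\mp}{n+1+\theta_\mp},$$
together with the stated ranges.

Finally, let $n=2$ and $h=\sqrt t$. Then $h/\sqrt{G(h)}\asymp\sqrt T$. By (S14), multiplying $t$ by $k\ge1$ multiplies $\sqrt T$ by at least a constant times $k^{1/4}$, and $\Lambda$ by at most such a factor. Apply Proposition 9 at the times $tL^{\pm5}$ to obtain the last claim. ∎

## 5. From the finite system to the flow equations

Now let $\alpha$ be arbitrary, and define
$$\mathcal E(\lambda)=\tfrac12\int dq/\lambda+\alpha f_{1+\Lambda}(1,-\sigma),\qquad E_*=\inf_{\mathcal K}\mathcal E .$$
We have $\mathcal E\ge\mathcal P$, and $a\,\mathcal E(a\lambda)\to\mathcal P(\lambda)$ as $a\to\infty$. Hence $E_*=0$ for $\alpha\le\alpha_J$, and $E_*<0$ otherwise.

In the second case the infimum is attained. Indeed, the bound $\mathcal E\ge1/(2\lambda(0))-C/(1+\lambda(0))$ keeps $\lambda(0)$ in a compact subset of $(0,\infty)$ along minimizing sequences.

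**Proposition 10.** *In probability, $-N^{-1}\min\mathcal L\to E_*$. If $E_*<0$, the empirical law of the $\Delta_\mu$ at any global minimum converges in probability to the law of $g_0-m_0$, computed with the profile $1+\Lambda$ of a minimizer of $\mathcal E$.*

The lower bound follows the scheme of Aizenman, Sims and Starr [12]. The upper bound uses Mourrat's contact-point method [11]. For linear constraints the free energy was obtained in [10].

### Standard tools

Let $U_0(x)=-x_-^2/2$ and $U=U_0+\varepsilon\psi$, where $\psi$ is now smooth with compact support. For $\beta\ge2$, consider
$$Z=\int dw\,\exp\Big(\beta\sum_\mu U(\Delta_\mu)+s_N\sum_{p\ge1}2^{-p}a_pJ_p(w)\Big).$$
Here $dw$ is the uniform probability measure, $s_N=N^{3/8}$ and $a_p\in[0,3]$. The $J_p$ are independent Gaussian fields with covariance $(w\cdot w')^p$. We take a Poisson number of constraints. Neither this choice nor the perturbation affects the limit of $N^{-1}\log Z$.

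Adding a constraint changes $\log Z$ by an amount between $\beta\langle U\rangle$ and $\beta\sup U$, and these are bounded in $L^2$. The Poisson and Gaussian Poincaré inequalities then give $\operatorname{Var}\log Z=O(N)$.

We use three facts from [13, Chapters 1–3].

1. Under this variance bound, the Ghirlanda–Guerra identities hold asymptotically, on average over $a_p\in[1,2]$.
2. An overlap array that satisfies these identities is nonnegative and is a limit of arrays of finite Ruelle cascades.
3. Averages over new independent Gaussian fields are continuous functionals of the array. On a cascade they are given by the Parisi recursion.

In the third fact, Jensen's inequality supplies uniform integrability for our unbounded potentials.

Suppose that the overlap array converges and that its limit satisfies the identities. Let $R$ be the limiting overlap and put $\lambda(q)=\beta\,\mathbb E[1-\max(R,q)]$. For $d$ new constraints and a new standard Gaussian vector $\eta$, these facts give
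$$\mathbb E\log\Big\langle e^{\beta\sum_{\mu\le d}U(\Delta_\mu)}\Big\rangle\to d\beta\,\Psi(\lambda;U),\qquad \mathbb E\log\big\langle e^{-\beta^2(\eta\cdot w)^2/2}\big\rangle\to-\frac\beta2\int\frac{dq}{\lambda+1/\beta}.\tag{S19}$$
Here $\Psi(\lambda;U)$ is the value at $(1,-\sigma)$ of the solution of (2) with initial datum $U$. Since $\lambda(1)=0$, we have $\Psi(\lambda;U_0)=f_{1+\Lambda}(1,-\sigma)$.

Among profiles with $\lambda(1)=0$, $\Psi$ increases with $\lambda$. Indeed, its first variation is
$$\tfrac12\int\delta y\;\xi'\,\mathbb Ef_x^2\,dq=\tfrac12\int\delta\lambda\;d(\xi'\,\mathbb Ef_x^2),$$
and the last measure is positive because $f_x$ is a martingale.

### Lower bound

Take $U=U_0$ and keep $s_N$ fixed. For $\sqrt N\le k\le N$, let $Z_k$ be the partition function in dimension $k$ with Poisson$(\alpha k)$ constraints. Let $Z'$ have dimension $k$ and Poisson$(\alpha(k-1))$ constraints, and let $\langle\cdot\rangle$ be its Gibbs average.

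We remove one dimension by slicing the sphere. The band $|w\cdot\eta|/|\eta|\le1/(\beta\sqrt k)$ has measure at least $1/(C\beta)$. On this band, $\beta^2(\eta\cdot w)^2\le|\eta|^2/k$.

On the slice at height $v$, the covariance of the constraints is $\xi(v^2+(1-v^2)R)$. It differs from that of dimension $k-1$ by $O(v^2)$, and the two agree on the diagonal. Gaussian interpolation bounds the difference of the expected logarithms of the partition functions by
$$Cv^2\big(\beta^2\,\mathbb E\langle\mathcal L\rangle+s_N^2\big).$$
Here $\mathbb E\langle\mathcal L\rangle=O(k)$ throughout the interpolation, because the mean loss decreases with $\beta$. Jensen's inequality over the band now gives
$$\mathbb E\log Z'-\mathbb E\log Z_{k-1}\ge-\mathbb E\log\big\langle e^{-\beta^2(\eta\cdot w)^2/2}\big\rangle-C\log\beta-Cs_N^2/k .$$

To pass from $Z'$ to $Z_k$ we add Poisson$(\alpha)$ constraints to the same Gibbs measure. Both limits in (S19) therefore involve the same $\lambda$. By monotonicity and homogeneity, replacing $\lambda$ with $\lambda+1/\beta$ changes $f_{1+\Lambda}$ by $O(1/\beta)$. On average over the $a_p$, we obtain
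$$\mathbb E\log Z_k-\mathbb E\log Z_{k-1}\ge\beta E_*-C\log\beta-Cs_N^2/k-o(1).$$
The error is uniform in $k$, since the argument applies along every subsequence.

Sum over $k$ and let $\beta\to\infty$. By concentration, $-N^{-1}\min\mathcal L\ge E_*-o(1)$ in probability.

### Upper bound

Take $\lambda(q)=\min_{0\le j\le k}(d_j-y_jq)$, with $0=y_0<\dots<y_k<\beta$ and $\lambda(1)>0$.

Enlarge the system by a Ruelle cascade with parameters $y_1/\beta,\dots,y_k/\beta$. Add $\beta\sqrt N\,w\cdot\mathbf Y$ to the exponent, where $\mathbf Y$ is the Gaussian field on the cascade whose increments at depth $j$ have variance $e_j$ per coordinate. Let $\mathcal F(\tau,e,a)=(\beta N)^{-1}\mathbb E\log Z$, with Poisson$(\tau N)$ constraints.

The variance bound persists for bounded $e$. Indeed, given the randomness at the root, the cascade contributes fluctuations of order one.

*The case $\tau=0$.* Bound $w\cdot\mathbf Y$ by $|\mathbf Y|$. Let $\mathbf B$ be a Brownian motion in $\mathbb R^N$, and put $y=y_j$ on consecutive time intervals of length $e_j$. The control representation of the Parisi recursion [14] gives
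$$N\mathcal F\le\sup_v\mathbb E\Big[\sqrt N\,\Big|\mathbf B+\int yv\Big|-\tfrac12\int y|v|^2\Big]+o(N).$$

Let $\mathbf w$ be the vector of norm $\sqrt N$ in the direction of $\mathbf B+\int yv$. Let $N\nu$ be the mean squared norm of its martingale, so that $\nu\in[0,1]$. The Cauchy–Schwarz inequality and optimization over $v$ bound the expectation by $N\int(\sqrt{\nu'}+\frac12y\nu)$. Now use
$$2\sqrt{\nu'}\le\nu'/\lambda(\nu)+\lambda(\nu),\qquad \lambda(\nu)+y_j\nu\le d_j .$$
This gives
$$\mathcal F(0,e,a)\le\tfrac12\int dq/\lambda+\tfrac12\sum_jd_je_j+o(1).\tag{S20}$$

*The contact point.* Fix $\delta>0$. Put $\lambda^+=\min(\lambda+2\delta,\beta(1-q))$ and $\Psi^+=\Psi(\lambda^+;U)$. Maximize
$$\mathcal F-\tau(\Psi^++\delta)-\sum_j(\tfrac12d_j+\delta)e_j-\frac{6s_N^2}N\sum_p2^{-p}(a_p-2)^2$$
over $\tau\in[0,\alpha]$, $e_j\ge0$ and $a_p\in[0,3]$. By (S20) and the upper bound on $U$, the maximum is attained at bounded $e$. Since $|\partial_{a_p}\mathbb E\log Z|\le6s_N^24^{-p}$, the maximizer satisfies $|a_p-2|\le\frac14$.

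At the maximizer, the convex function $a_p\mapsto\mathbb E\log Z$ is touched from above by a parabola of curvature $O(s_N^2)$. The thermal fluctuations of $J_p$ are therefore $O(1)$. Convexity with increments $N^{-1/8}$, together with the variance bound, shows that $\langle J_p\rangle$ fluctuates by $O(N^{1/4})$. Both are $o(s_N)$. Gaussian integration by parts then gives the Ghirlanda–Guerra identities in the limit.

Let $\Omega_j$ be the event that two replicas share their ancestor at depth $j$. Its probability is $1-y_j/\beta$. Optimality in $e_j$ gives
$$\beta\big(1-\mathbb E\langle R\,\mathbf 1_{\Omega_j}\rangle\big)\le d_j+2\delta .$$
Use $\max(R,q)\ge R$ on $\Omega_j$, and $\max(R,q)\ge q$ on its complement. This yields
$$\beta\,\mathbb E\langle1-\max(R,q)\rangle\le d_j+2\delta-y_jq .$$
Every limiting overlap profile thus lies below $\lambda^+$. By (S19) and the monotonicity of $\Psi$, we have $\partial_\tau\mathcal F\le\Psi^++o(1)$ at the maximizer.

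If the maximizer had $\tau>0$, optimality would require $\partial_\tau\mathcal F\ge\Psi^++\delta$. Hence $\tau=0$ for large $N$. Comparing with the point $\tau=\alpha$, $e=0$, $a_p=2$ and using (S20), we get
$$\limsup\,(\beta N)^{-1}\mathbb E\log Z\le\tfrac12\int dq/\lambda+\alpha(\Psi^++\delta).\tag{S21}$$

### The law of the gaps

In the control representation of $\Psi^+$, a control $v$ loses $\frac12\mathbb E\int y(v-m)^2$ relative to the optimum for $U_0$. It moves the end point by at most $\int y|v-m|$, because $m$ is nonincreasing in space. Hence
$$\Psi^+\le f_{1+\Lambda^+}(1,-\sigma)+\varepsilon\,\mathbb E\psi(g_0-m_0)+\tfrac12\varepsilon^2\|\psi'\|_\infty^2\Lambda^+(1).$$

By Dudley's entropy bound and Gaussian concentration, with high probability the vector $(V_\mu(w))_\mu$ and its differential have norm $O(\sqrt N)$, uniformly in $w$. The function $\sum_\mu U(\Delta_\mu)$ is then $O(N)$-Lipschitz. Its maximum exceeds $\beta^{-1}\log Z$ by at most $CN\log\beta/\beta+o(N)$.

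In (S21), let $\beta\to\infty$ and $\delta\to0$, and let $\lambda$ decrease to a minimizer of $\mathcal E$. By Lemma 1, in probability,
$$\frac1N\max_w\Big[-\mathcal L+\varepsilon\sum_\mu\psi(\Delta_\mu)\Big]\le E_*+\alpha\varepsilon\,\mathbb E\psi(g_0-m_0)+C\varepsilon^2+o(1).$$
Evaluate the bracket at a global minimum of $\mathcal L$ and use the lower bound. Letting $\varepsilon\to0$ from both sides identifies the empirical law. The choice $\varepsilon=0$ gives the limit of the loss. When $E_*=0$, the lower bound alone suffices. This proves Proposition 10. ∎

### Decompression

Fix $\alpha=\alpha_J(\sigma)$, and let $(\lambda,g_0,m_0)$ be the normalized solution of Section 2. Since $T<\infty$, we have $m_0\in L^2$. The functional
$$\mathcal J(\hat\lambda,\hat m)=\tfrac12\int dq/\hat\lambda+\alpha\Big(\mathbb E[\hat m(B-\sigma)]+\tfrac12Q(\hat m)\Big)$$
is nonnegative and vanishes at $(\lambda,m_0)$. It is multiplied by $a$ under $(\hat\lambda,\hat m)\mapsto(\hat\lambda/a,a\hat m)$.

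At margin $\sigma+\delta$, Lemma 2 shows that $E_*$ is the minimum of
$$\mathcal J-\alpha\delta\,\mathbb E\hat m+\tfrac\alpha2\|\hat m\|_2^2 .$$
Write a minimizer as $(\bar\lambda/p,\,p\bar m)$ with $\mathbb E\bar m=1$. By Proposition 10, $p$ is the limiting pressure and $\bar m$ is the normalized force. Put $\bar{\mathcal J}=\mathcal J(\bar\lambda,\bar m)$. Optimizing in $p$ and comparing with multiples of $(\lambda,m_0)$ gives
$$p=\frac{\alpha\delta-\bar{\mathcal J}}{\alpha\|\bar m\|_2^2},\qquad \frac{\alpha\delta-\bar{\mathcal J}}{\|\bar m\|_2}\ge\frac{\alpha\delta}{\|m_0\|_2}.$$
Therefore $p\le\delta$, $\bar{\mathcal J}\le\alpha\delta$ and $\|\bar m\|_2\le\|m_0\|_2$.

These bounds keep $\int dq/\bar\lambda$ and $\bar\Lambda(1)$ bounded as $\delta\to0$. Every limit of $\bar\lambda$ has $\mathcal P=0$, so it is a multiple of $\lambda$.

By homogeneity, $\bar m$ is the force associated with the profile $p+\bar\Lambda$. Lemma 1 and the normalization $\mathbb E\bar m=1$ show that the multiple is $1$. Hence the gaps converge to $g_0$ in $L^2$, and $\bar m_t\to m_t$ in $L^2$ for each $t>0$. Moreover,
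$$\limsup_{\delta\to0}\|\bar m-\bar m_t\|_2^2\le\|m_0\|_2^2-\|m_t\|_2^2,$$
and the right side tends to zero with $t$. Thus $\bar m\to m_0$ in $L^2$.

By Lemma 4, exactly one of the gap and the force is positive, both before and after the limit. No mass is therefore exchanged between contacts and positive gaps, and $z$, $G$ and $F$ converge to the quantities of Section 2. This proves Theorem 1. ∎
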